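# Optimally Noise-Tolerant Adaptation via Best-of-Batch Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that adapts in the real world must learn from few rollouts, scored with noise that nobody has measured. We determine how the required number of rollouts depends on the noise law. For smooth, strongly concave rewards in dimension $d$, reaching a small error $\epsilon$ takes $\Theta(d/H^2(\epsilon/\sqrt d))$ rollouts, where $H(\delta)$ is the Hellinger distance between the noise and its shifts by up to $\delta$. The lower bound holds for every noise law and every algorithm. The upper bound holds for a class that includes all log-concave laws and the standard heavy-tailed ones. It is attained by an operator that only picks the best and worst members of batches and never repeats an evaluation. One version needs no knowledge of the noise and loses only logarithmic factors. For uniform noise, selection takes order $d^{3/2}/\epsilon$ rollouts, whereas averaging needs order $d^2/\epsilon^2$. We also show that selection is nearly optimal when rollouts can fail catastrophically at a rate that depends on the policy.

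## I. Introduction

A policy trained in simulation usually needs adjustment on hardware, where rollouts are expensive and their returns vary from run to run. The usual remedy is to run each candidate several times and average its scores. Song et al. [1] adapted a quadruped differently. Their *Batch Hill-Climbing* operator runs many perturbed policies once each and keeps the highest scorer. It compared favorably with averaging in their experiments.

Existing theory does not explain this. The guarantee in [1] requires a batch exponential in the dimension and stops at a noise floor. The classical minimax rate, $d^2/\epsilon^2$ rollouts [3, 4], is a worst case over noise of a given variance, and methods that average already attain it. Keeping only a winner also discards nearly all of the numerical data, so one might expect it to be wasteful.

This work asks: *for a given noise law, how many rollouts does adaptation need, and how close does selection come?* We find that selection loses only a constant factor against algorithms that see every score and know the noise law. Our contributions are:

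1. We prove a lower bound of order $d/H^2(\epsilon/\sqrt d)$ for every noise law and every adaptive algorithm.
2. We match it by selection alone for all regular noise laws (Definition VIII.1), with no logarithmic loss in the leading term. A single untuned operator is within logarithmic factors for all of them.
3. We prove that a damped form of Batch Hill-Climbing converges with no independence across rollouts and no moment assumption. It only needs occasional near-ties for first place.
4. We give upper and lower bounds under policy-dependent failures, for every noise law. They show that the upper tail of the noise decides whether the error can be driven to zero.

## II. Related Work

### A. Noisy Zeroth-Order Optimization

Minimax rates for noisy function values go back to Polyak and Tsybakov [2]. For smooth, strongly concave objectives, Shamir [3] proved the lower bound $d^2/\epsilon^2$ with Gaussian noise, and matching upper bounds need only a variance bound [4]. These are the closest results to ours, and they correspond to the case $H^2(\delta)\asymp\delta^2$. Jamieson et al. [5] study pairwise comparisons of prescribed reliability. Bounded adversarial errors lead to a noise floor, studied in [6, 7].

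### B. Evolution Strategies under Noise

Whether to spend evaluations on repetitions or on a larger population has been studied at least since [8]. Our damped step is the "mutate large, but inherit small" rule of Rechenberg and Beyer [9], and weighted recombination of selected candidates is standard [10]. Arnold and Beyer [11] examine non-Gaussian noise on the sphere model. Astete-Morales et al. [12] prove a lower bound for a restricted family of evolution strategies. We compare selection with all algorithms, separately for each noise law.

### C. Estimation with Non-Gaussian Noise

The Hellinger distance classically governs the estimation of one location parameter [13]. Recent work obtains such rates without knowing the noise [14, 15], and [16] treats linear regression with uniform noise. Optimization adds two difficulties: the queries are adaptive, and the dimension interacts with the noise law. Our failure model is a one-sided relative of realisable contamination [17], where extreme observations also play a central role.

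## III. Preliminaries

### A. Problem Setup

Let $f:\mathbb R^d\to\mathbb R$ be the reward of a task as a function of the policy parameters, with $d\ge3$. As in [1], $f$ is $(\mu,\rho)$-strongly concave: it is $\mu$-strongly concave and its gradient is $\rho$-Lipschitz, with $\kappa=\rho/\mu>1$. Its maximum $f^*$ is attained within distance $R$ of the meta-policy $\theta_{meta}=0$. Call this class $\mathcal F$.

A rollout at $\theta$ returns the score $f(\theta)+\xi$. Unless stated otherwise, the errors $\xi$ are independent with law $\nu$. An *operator* is any adaptive, randomized procedure that chooses rollouts and outputs a point $\theta$. It *reaches accuracy $\epsilon$* if, for every $f\in\mathcal F$, we have $f^*-f(\theta)\le\epsilon$ with probability at least $0.9$. Let $N_\nu(\epsilon)$ be the least number of rollouts with which an operator that knows $\nu$ can do this.

Constants $c,C>0$ may change from line to line. They depend only on $\kappa$ and, where these occur, on the regularity constant $\Gamma$ and survival probability $\gamma$ introduced below. We assume $\epsilon\le c\rho R^2$ and write
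$$\mathcal L=\log(\rho R^2/\epsilon)\,\log\log(\rho R^2/\epsilon).$$

### B. Measuring the Noise

Let $\nu_x$ be the law of $x+\xi$. Define
$$H^2(\delta)=\sup_{|x|\le\delta}\int\big(\sqrt{d\nu_x}-\sqrt{d\nu}\big)^2,\qquad S(t)=\Pr(\xi>t).$$
Detecting a shift of size up to $\delta$ takes order $1/H^2(\delta)$ samples. The triangle inequality gives $H(m\delta)\le\lceil m\rceil H(\delta)$.

## IV. Selection in Noisy Environments

We first describe the operators and then explain their guarantees. Formal statements and proofs are in the Appendix.

### A. Overview

Each round draws $u_1,\dots,u_P$ independently and uniformly from the unit sphere and scores each $\theta+ru_i$ once. Ties are broken by index, and $u_{\rm win}$ is the direction with the highest score. The radius $r$ is halved on a fixed schedule.

| Operator | Update |
|---|---|
| Average [1] | Compare two points by the means of repeated rollouts |
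| Batch, as analyzed in [1] | $\theta\leftarrow\theta+r\,u_{\rm win}$ |
| Damped Batch | $\theta\leftarrow\theta+b\,r\,u_{\rm win}$, with $0<b\le1$ |
| Tournament | $\theta\leftarrow\theta+\frac r2\,V/\lVert V\rVert$, with $V$ as in (1) |

*Table I: Adaptation steps. We analyze the last two.*

### B. Adaptation Mechanisms

***Damped Batch:*** Fix the errors in a batch. Raising a candidate's true reward can only help it win, so the expected winner points uphill whatever those errors are. We show that it does so by a definite amount whenever the two largest errors are within $c\epsilon/\sqrt d$ of each other. If this happens with probability $\tau$ per round, then $Cd\mathcal L/\tau^2$ rounds suffice. The errors may be biased, correlated, drifting and unbounded.

***Tournament:*** Different noise laws produce near-ties at different batch sizes. Pairs suit Gaussian noise, while noise with a hard ceiling favors large batches. One set of rollouts can serve all sizes at once.

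Let $P=2^J$. For each $j=1,\dots,J$, split the candidates into consecutive brackets of size $2^j$. Let $V_j^+$ be the sum of the directions of the bracket winners, and $V_j^-$ the corresponding sum for the lowest scorers. For weights $a_j^\pm\ge0$, set
$$V=\sum_{j=1}^J\big(a_j^+V_j^+-a_j^-V_j^-\big).\tag{1}$$
The operator stays put if $V=0$. For regular noise, suitable weights give the upper bound in
$$\frac{c\,d}{H^2(\epsilon/\sqrt d)}\;\le\;N_\nu(\epsilon)\;\le\;\frac{C\,d}{H^2(\epsilon/\sqrt d)}+Cd\mathcal L.\tag{2}$$
The last term pays for the approach from $\theta_{meta}$ and is of lower order as $\epsilon\to0$.

## V. Application to Noise Models

### A. Additive Noise

Inserting the classical Hellinger rates [13] into (2) gives Table II.

| Noise | $H^2(\delta)$ | Optimal number of rollouts |
|---|---|---|
| Gaussian, Laplace, Student, Cauchy | $\delta^2$ | $d^2/\epsilon^2$ |
| Triangular | $\delta^2\log(1/\delta)$ | $d^2/\big(\epsilon^2\log(\sqrt d/\epsilon)\big)$ |
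| Uniform, exponential, truncated Gaussian | $\delta$ | $d^{3/2}/\epsilon$ |
| Gamma with shape $a<2$ | $\delta^a$ | $d^{1+a/2}/\epsilon^a$ |

*Table II: Orders of magnitude as $\epsilon\to0$.*

### B. Catastrophic Failures

A walking robot sometimes falls, and some policies fall more often than others. Suppose each rollout is left intact with probability at least $\gamma\in(0,1)$ and may otherwise have its score lowered arbitrarily.

The achievable error is then governed by the spacing of the upper quantiles of the noise. With $n$ rollouts, Theorem VIII.6 gives three kinds of behavior.

- **Uniform noise:** Damped Batch still attains error $d^{3/2}/n$ up to logarithms, even if 99% of rollouts fail.
- **Gaussian noise:** in fixed dimension the optimal error is of order $1/\sqrt{\log n}$, even if only 1% may fail. Damped Batch attains it.
- **Laplace noise:** no operator has error tending to zero.

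## VI. Analysis and Discussion

We consider three questions.

- Can selection be much better than averaging?
- Must the noise be measured first?
- How much can the meta-policy help?

### A. Comparison with Averaging

Take uniform noise, and any operator that sees only means of $m\ge3$ repeated rollouts. A sum of three uniform variables has finite Fisher information. By Stam's inequality [18], the mean of $m$ has Fisher information $O(m)$, so its law satisfies $H^2(\delta)=O(m\delta^2)$.

By (2), the operator needs $cd^2/(m\epsilon^2)$ means, hence $cd^2/\epsilon^2$ rollouts. Selection needs only order $d^{3/2}/\epsilon$.

### B. Unknown Noise

The fixed weights $a_j^\pm=2^{j/2}$ are optimal up to logarithms for every regular law. For every law, regular or not, they also attain the classical rate $d^2\sigma^2/\epsilon^2$ up to logarithms as $\epsilon\to0$. Here $\sigma$ can be any positive bound on the interquartile range, so no moments are needed.

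### C. The Role of the Meta-Policy

The distance $R$ enters (2) only through $\mathcal L$. In the worst case over $\mathcal F$, a closer meta-policy therefore saves little until $\rho R^2$ is comparable to $\epsilon$. A better operator can save polynomial factors.

## VII. Conclusion

For smooth, strongly concave rewards and regular noise, adaptation costs as much as detecting $d$ shifts of size $\epsilon/\sqrt d$, and selection attains this cost. This supports the choice of selection over averaging in [1].

Several questions remain. We have not optimized the dependence on $\kappa$. The upper bound in (2) does not cover laws with interior spikes or fine periodic structure. The bounds under failures leave logarithmic gaps. Our results are theoretical, and the operators remain to be tested on hardware.

## VIII. Appendix

We begin with two definitions, then state the results and prove them.

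**Definition VIII.1 (Regular noise).** A law is *$\Gamma$-regular* if it has a density $p$ that is positive and locally absolutely continuous on an open interval, vanishes outside it, and satisfies $\min(S,1-S)\,|p'|\le\Gamma p^2$ almost everywhere on it.

This is the Csörgő–Révész condition [19]. Every log-concave density satisfies it with $\Gamma=1$, because $S$ and $1-S$ are then log-concave. All laws in Table II are regular.

**Definition VIII.2 ($\gamma$-failures).** Before each round, an adversary who knows $f$ and the past assigns to every $\theta$ a law for its score $Y$, subject to
$$\gamma S(t)\le\Pr(Y>f(\theta)+t)\le S(t)\quad\text{for all }t.$$
The scores in that round are drawn independently from these laws. Accuracy must be reached against every such adversary.

This includes the failures of Section V-B. For $\alpha\in(0,1)$ and $\lambda>1$, put
$$q_\alpha=\inf\{t:S(t)\le\alpha\},\qquad \Delta(\alpha,\lambda)=\sup\{h\ge0:\ S(t-h)\le\lambda S(t)\text{ for all }t\le q_\alpha\}.$$

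**Theorem VIII.3 (Dependent noise).** *Let the $P\ge2$ errors in each round have any joint law given the past, independent of that round's directions. Suppose that, given the past, the two largest differ by at most $c\epsilon/\sqrt d$ with probability at least $\tau$. Then Damped Batch with $b=c\tau/\sqrt d$ reaches accuracy $\epsilon$ in $Cd\mathcal L/\tau^2$ rounds.*

**Theorem VIII.4 (Optimal number of rollouts).** *The lower bound in (2) holds for every law $\nu$. If $\nu$ is $\Gamma$-regular, a Tournament operator attains the upper bound.*

**Theorem VIII.5 (Unknown noise).** *For each $n\ge3$ there is a Tournament operator with at most $n$ rollouts, depending only on $n,d,\kappa,R$, with the following property. For every $\Gamma$-regular law it reaches every accuracy $\epsilon\ge\rho R^2n^{-9}$ such that*
$$n\ge\frac{Cd\log^3n}{H^2(\epsilon/\sqrt d)}.$$
*For an arbitrary law that gives mass at least $1/2$ to an interval of length $\sigma$, the same holds with $\min(1,\epsilon^2/(d\sigma^2))$ in the denominator.*

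**Theorem VIII.6 (Failures).** *Consider any law $\nu$ with $\gamma$-failures and any $\alpha\in(0,1)$. Let $\lambda=C_0\gamma^{-4}$ for a large absolute constant $C_0$.*

*(a) If $\epsilon>C\sqrt d\,\Delta(\alpha,\lambda)$, then Damped Batch with a suitable batch size reaches accuracy $\epsilon$ in $Cd\mathcal L/\alpha$ rollouts.*

*(b) No operator with $1\le n\le d/(20\alpha)$ rollouts reaches an accuracy*
$$\epsilon<c\,\Delta(\alpha,1/\gamma)\max\Big(1,\sqrt{d/\log(2n)}\Big).$$

**Remark VIII.7.** The two parts use different ratios in $\Delta$. For an arbitrary law, they compare Damped Batch at survival probability $\gamma$ with all operators at survival probability $1/\lambda$. For a regular law and small $\alpha$, the ratio affects only constants. Indeed, the function $\ell$ in Lemma VIII.11 varies by a bounded factor on each block, so both values of $\Delta$ have the order of $\min\{\ell(y):\alpha\le S(y)\le1/2\}$. For uniform, Gaussian and Laplace noise, this order is $\alpha$, $1/\sqrt{\log(1/\alpha)}$ and $1$, respectively.

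### A. The Schedule

Both operators take steps $\theta\leftarrow\theta+brv$ with $\|v\|\le1$. Fix $\omega\le1/10$; we use $\omega=1/10$ except in Theorem VIII.6(a). Epoch $k=0,\dots,K$ uses radius $r_k=2^{-k}R$ for
$$T_k=\Big\lceil\frac{16\kappa L_k}{\omega b^2}\Big\rceil\text{ rounds},\qquad L_k=5+2\log(K-k+1).$$
Call $\theta$ *steep* at radius $r$ if $\rho r\le\omega\|\nabla f(\theta)\|$. Write
$$e=\frac{\nabla f(\theta)}{\|\nabla f(\theta)\|},\qquad D(\theta)=\sqrt{2(f^*-f(\theta))/\rho},\qquad \delta(r)=\frac{\rho r^2}{10\sqrt d}.$$

**Lemma VIII.8.** *Suppose $\mathbb E[\langle v,e\rangle\mid\text{past}]\ge b$ in every round of epochs $0,\dots,k$ that starts at a steep point. Then, with probability at least $0.9$, epoch $k$ ends with $D\le\sqrt\kappa\,(\omega^{-1}+4L_k)r_k$.*

*Proof.* We use an exponential drift argument as in [20]. Strong concavity and smoothness give $\rho D/\sqrt\kappa\le\|\nabla f\|\le\rho D$. Hence $D$ is 1-Lipschitz, and $\theta$ is steep whenever $D/r\ge\sqrt\kappa/\omega$. At a steep point, the next value $D'$ satisfies
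$$\mathbb ED'^2\le D^2-2b^2r\|\nabla f\|/\rho+b^2r^2\le D^2-b^2rD/\sqrt\kappa.$$
With $\beta=1/(4\sqrt\kappa)$, this gives $\mathbb E(D'-D)/r\le-2\beta b^2$. At every point, $|D'-D|/r\le b$.

Let $Y=\beta(D/r-\sqrt\kappa/\omega)_+$ and $\Psi=\cosh Y$. As a function of $D/r$, $\Psi$ has derivative $\beta\sinh Y\ge\beta(\Psi-1)$, which vanishes at points that are not steep. Its second derivative is at most $\beta^2\Psi$, and one step changes $\Psi$ by a factor of at most 2. Taylor's formula gives
$$\mathbb E\Psi_{\rm next}\le\Psi-2\beta^2b^2(\Psi-1)+\beta^2b^2\Psi=2+(1-\beta^2b^2)(\Psi-2).$$
If epoch $i$ starts with $Y\le L_i/\omega$, it therefore ends with $\mathbb E\Psi\le3$. By Markov's inequality it ends with $Y\le L_i$, except with probability $6\exp(-L_i)$.

Halving the radius then gives $Y\le2L_i+1/(4\omega)\le L_{i+1}/\omega$. Initially $Y=0$, and $\sum_i6\exp(-L_i)<0.1$. ∎

For a target $\epsilon$, take the least $K$ with $\rho\kappa(\omega^{-1}+20)^2r_K^2/2\le\epsilon$. The lemma with $k=K$ then gives accuracy $\epsilon$, and
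$$\delta(r_K)\ge c\epsilon/\sqrt d,\qquad\sum_kT_k\le C\mathcal L/b^2.\tag{3}$$

### B. Near-Ties Give Progress

Let $\mathbb E_{\mathbb S}$ and $\mathbb E_{\mathbb B}$ denote averages over the unit sphere and the unit ball. We use the Cheeger inequality for the ball [21, 22]: for Lipschitz $h$ and an absolute constant $C$,
$$\mathbb E_{\mathbb B}|h-\mathbb E_{\mathbb B}h|\le Cd^{-1/2}\,\mathbb E_{\mathbb B}\|\nabla h\|.\tag{4}$$
Let $\mathcal K$ be the closed convex cone of vectors within angle $\arcsin(0.1)$ of $e$.

**Lemma VIII.9.** *Let $\theta$ be steep, and let the errors be independent of the directions. If the two largest errors are within $\delta(r)$ with probability $\tau$, then*
$$\mathbb Eu_{\rm win}\in\mathcal K,\qquad\langle\mathbb Eu_{\rm win},e\rangle\ge c\tau/\sqrt d.$$

*Proof.* Condition on the errors and put $F(u)=f(\theta+ru)$. The winner has density $h=\varphi\circ F$ with respect to the uniform law on the sphere, where
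$$\varphi(y)=\sum_i\Pr(\text{candidate }i\text{ wins when its true reward is }y).$$
The function $\varphi$ is bounded and nondecreasing.

*Step 1: any deviation from uniformity points uphill.* First suppose $\varphi$ is smooth. Steepness gives $\nabla F\in\mathcal K$ throughout the ball, so $\nabla h\in\mathcal K$. By the divergence theorem, as in [23],
$$\mathbb E_{\mathbb S}[uh]=d^{-1}\mathbb E_{\mathbb B}\nabla h\in\mathcal K,\qquad\langle\mathbb E_{\mathbb S}[uh],e\rangle\ge0.9\,d^{-1}\mathbb E_{\mathbb B}\|\nabla h\|.$$
Applied to the vector field $u|h-a|$, the same theorem gives
$$\mathbb E_{\mathbb S}|h-a|\le\mathbb E_{\mathbb B}|h-a|+d^{-1}\mathbb E_{\mathbb B}\|\nabla h\|.$$
Take $a=\mathbb E_{\mathbb B}h$ and use (4). This yields
$$\langle\mathbb E_{\mathbb S}[uh],e\rangle\ge cd^{-1/2}\,\mathbb E_{\mathbb S}|h-\mathbb E_{\mathbb S}h|.\tag{5}$$
Every bounded nondecreasing function is a bounded pointwise limit of smooth nondecreasing ones. So (5) and membership in $\mathcal K$ hold for our $\varphi$.

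*Step 2: a near-tie forces a deviation.* Since $d\ge3$, the coordinate $t=\langle u,e\rangle$ has density at most $\sqrt d$, and $\Pr(|t|>0.9)\le0.1$. Along a meridian with $|t|\le0.9$,
$$\frac{dF}{dt}\ge r\|\nabla f(\theta)\|\Big(1-\frac{0.1}{\sqrt{1-t^2}}\Big)\ge5\rho r^2.$$
Thus $F(u)$ falls in any given interval of length $\delta(r)$ with probability at most $0.12$. If $M$ is a median of $F(u)$, then $\Pr(F>M)\le1/2$ and $\Pr(F>M+\delta(r))\ge0.38$.

Suppose the two largest errors are within $\delta(r)$. If either of their candidates has $F>M+\delta(r)$, then the winner has $F>M$. This happens with probability at least $1-0.62^2>0.61$. Hence $\mathbb E_{\mathbb S}|h-1|\ge0.2$. Apply (5) and average over the errors. ∎

The proof does not use concavity. Replacing $f,\xi$ by $-f,-\xi$ gives the corresponding statement for the lowest scorer.

*Proof of Theorem VIII.3.* Combine Lemmas VIII.8 and VIII.9 with (3). ∎

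### C. The Tournament

**Lemma VIII.10.** *Let $\theta$ be steep and $t_j^\pm\in[0,1]$. Suppose the two largest of $2^j$ independent errors are within $\delta(r)$ with probability at least $t_j^+/50$, and the two smallest with probability at least $t_j^-/50$. Put*
$$A=\sum_{j\ge1,\,\pm}2^{-j}(t_j^\pm)^2.$$
*Then $\mathbb E\langle V/\|V\|,e\rangle\ge1/2$ in each of the following cases:*

1. *$a_j^\pm=t_j^\pm$ and $PA\ge Cd$;*
2. *$a_j^\pm=2^{j/2}$ and $PA\ge CdJ$.*

*Proof.* There are $P2^{-j}$ brackets at level $j$. Lemma VIII.9 gives $\mathbb EV\in\mathcal K$ and
$$\|\mathbb EV\|\ge\frac{cP}{\sqrt d}\sum_{j\le J,\,\pm}2^{-j}a_j^\pm t_j^\pm.\tag{6}$$

For the variance, take a level-$j$ bracket with winning direction $U$. Take a level-$i$ bracket $B$ inside it, with winning direction $U_B$. Let $U'$ be the winner of the larger bracket after $B$ is removed, with $U'=0$ if $i=j$. Then $U'$ is independent of $B$, and $U=U'$ unless the winner lies in $B$. Hence
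$$\mathbb E\langle U,U_B-\mathbb EU_B\rangle=\mathbb E\langle U-U',U_B-\mathbb EU_B\rangle\le4\Pr(\text{the winner lies in }B).$$
These probabilities sum to 1 over $B$, and disjoint brackets are independent. So for $i\le j$,
$$\mathbb E\langle V_i^+-\mathbb EV_i^+,V_j^+-\mathbb EV_j^+\rangle\le4P2^{-j}=4P\,2^{-(i+j)/2}\,2^{-(j-i)/2}.$$
The same holds for the lowest scorers. Since $\sum_k2^{-|k|/2}$ is finite,
$$\mathbb E\|V-\mathbb EV\|^2\le CP\sum_{j\le J,\,\pm}2^{-j}(a_j^\pm)^2.\tag{7}$$

Levels above $J$ contribute at most $2/P\le A/2$ to $A$. By (6) and (7), the ratio $\|\mathbb EV\|^2/\mathbb E\|V-\mathbb EV\|^2$ is at least $cPA/d$ in case 1. In case 2 it is at least $cPA/(dJ)$, because $\sum_{j\le J,\pm}2^{-j/2}t_j^\pm\ge\sqrt{A/2}$.

By Chebyshev's inequality, $\|V-\mathbb EV\|\le0.1\|\mathbb EV\|$ with probability at least $0.9$. On that event $\langle V/\|V\|,e\rangle\ge\cos(2\arcsin0.1)=0.98$. Finally, $0.9\cdot0.98-0.1>1/2$. ∎

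We now relate near-ties to $H$. For a regular law and $j\ge1$, let $\ell_j^+$ be the length of the block $\{2^{-j-1}<S\le2^{-j}\}$. Define $\ell_j^-$ in the same way using $1-S$. Set
$$t_j^\pm(\delta)=\min(1,\delta/\ell_j^\pm),\qquad A(\delta)=\sum_{j\ge1,\,\pm}2^{-j}t_j^\pm(\delta)^2.$$
The function $A$ is nondecreasing, and $A(s\delta)\ge s^2A(\delta)$ for $s\le1$.

**Lemma VIII.11.** *For a $\Gamma$-regular law:*

1. *the numbers $t_j^\pm(\delta(r))$ satisfy the hypothesis of Lemma VIII.10;*
2. *$H^2(\delta)\le CA(\delta)$;*
3. *for some $B=B(\Gamma)\ge2$ and all integers $i\ge0$, $\ 1/A(B^i\delta)\le2+2^{1-i}/A(\delta)$.*

*Proof.* (1) Let $m=2^j$. The probability that exactly two of $m$ errors lie in the $j$th upper block, with all others below it, is
$$\binom m2(2m)^{-2}(1-1/m)^{m-2}\ge1/25.$$
Split that block into $\lceil\ell_j^+/\delta\rceil$ intervals of length at most $\delta$. By Cauchy–Schwarz, the two errors share an interval with conditional probability at least $t_j^+(\delta)/2$. The lower tail is identical.

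(2) On the supporting interval, let $\ell=\min(S,1-S)/p$. Regularity gives
$$|(\log p)'|\le\Gamma/\ell,\qquad|\ell'|\le1+\Gamma.$$
The integral of $1/\ell$ over each block is $\log2$. Hence $\ell$ varies by a factor of at most $2^{1+\Gamma}$ on a block and is comparable to the block's length. In particular, consecutive block lengths are within a factor $B(\Gamma)\ge2$.

Call a point $y$ of the interval *good* if $\ell(y)\ge2(1+\Gamma)\delta$. Within distance $\delta$ of a good point, $\ell$ stays at least $\ell(y)/2$. No endpoint of the interval lies within that distance, since the integral of $1/\ell$ diverges at an endpoint. Thus, for $|x|\le\delta$,
$$|\log p(y+x)-\log p(y)|\le2\Gamma\delta/\ell(y)\le1.$$
Put $g=p\min(1,\delta/\ell)^2$, extended by zero. If $y$ or $y-x$ is good, the last display gives
$$\big(\sqrt{p(y)}-\sqrt{p(y-x)}\big)^2\le C\big(g(y)+g(y-x)\big).$$
If neither is good, the same bound holds because the left side is at most $p(y)+p(y-x)$. Integrate, and use $\int g\le CA(\delta)$.

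(3) We have $t_{j+i}^\pm(\delta)\le t_j^\pm(B^i\delta)$. So the terms of $A(\delta)$ with $j>i$ sum to at most $2^{-i}A(B^i\delta)$.

We may assume $A(B^i\delta)<1/2$. Then $t_1^\pm(B^i\delta)<1$, which gives $t_j^\pm(\delta)\le2^{j-1-i}t_1^\pm(B^i\delta)$ for $j\le i$. These terms also sum to at most $2^{-i}A(B^i\delta)$. Hence $A(\delta)\le2^{1-i}A(B^i\delta)$. ∎

*Proof of the upper bound in Theorem VIII.4.* In epoch $k$, use the weights $t_j^\pm(\delta(r_k))$ and the least power of two $P\ge Cd/A(\delta(r_k))$. By Lemma VIII.10, Lemma VIII.8 applies with $b=1/2$.

Since $\delta(r_k)=4^{K-k}\delta(r_K)$, part 3 of Lemma VIII.11 bounds the number of rollouts by
$$Cd\sum_k\frac{L_k}{A(\delta(r_k))}\le Cd\mathcal L+\frac{Cd}{A(\delta(r_K))}.$$
By (3) and part 2, $A(\delta(r_K))\ge cH^2(\epsilon/\sqrt d)$. ∎

*Proof of Theorem VIII.5.* We may assume $n$ is large. Use $K=\lceil5\log_2n\rceil$, the weights $2^{j/2}$, and the largest power of two $P$ with $P\sum_kT_k\le n$. With $L=L_0=O(\log\log n)$, we have $P\ge cn/(L\log n)$.

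Let $k$ be the first epoch with $C_1\rho L^2r_k^2\le\epsilon$, where $C_1$ is a large constant. It exists because $\epsilon\ge\rho R^2n^{-9}$. Moreover,
$$\delta(r_k)\ge\frac{c\epsilon}{L^2\sqrt d},\qquad A(\delta(r_k))\ge cL^{-4}H^2(\epsilon/\sqrt d).$$
Since $L^5=O(\log n)$, case 2 of Lemma VIII.10 applies in all epochs up to $k$. With probability at least $0.9$, epoch $k$ ends with $D\le CLr_k$. All later steps have total length at most $CLr_k$. So the final error is at most $\epsilon$ when $C_1$ is large enough.

For an arbitrary law, two errors are within $\delta$ with probability at least $\frac18\min(1,\delta/\sigma)$. Repeat the argument with $t_1^+=\min(1,\delta/\sigma)$ and all other $t_j^\pm$ equal to zero. ∎

### D. The Lower Bound

Fix an absolute $c_0>0$ so small that a standard Gaussian on any affine subspace of dimension at least $d/2$ gives mass at most $\exp(-10d)$ to every ball of radius $c_0\sqrt d$. Such a constant exists by the formula for the volume of a ball.

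We first prove a bound for adaptive linear measurements. A direct mutual information bound is not enough, since for some laws one score can reveal a real number exactly. We therefore give away highly informative measurements and charge one dimension for each. Revealing information to reduce an entropy deficit is also an idea used in lifting theorems [24].

**Lemma VIII.12.** *Let $z\sim\mathcal N(0,I_d)$ and let $\nu$ be any law. An algorithm adaptively chooses $n$ vectors $a$ with $\|a\|\le1$ and observes $\delta\langle a,z\rangle+\xi$ for each. If $nH^2(\delta)\le d/2000$, then every estimate $\hat z$ satisfies*
$$\Pr(\|\hat z-z\|\le c_0\sqrt d)\le0.3.$$

*Proof.* We follow an observer who sees the algorithm's randomness and observations, and who is sometimes also told $\langle a,z\rangle$. After $k$ such disclosures, the observer's posterior $\Pi$ lives on an affine subspace of dimension $d-k$. Let $\mathcal N_\Pi$ be the standard Gaussian on that subspace, centered at the mean of $\Pi$. Define
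$$\Phi=k+\mathrm{KL}(\Pi\,\|\,\mathcal N_\Pi).$$
Initially $\Phi=0$. Centering the Gaussian at any other point could only increase $\Phi$. We show that each query raises $\Phi$ by at most $200H^2(\delta)$ in expectation.

Let $a'$ be the projection of the query onto the directions of the subspace. If $a'=0$, nothing changes. Otherwise put
$$X=\langle a'/\|a'\|,\,z-\mathbb E_\Pi z\rangle.$$
After subtracting a known number, the observation is $y=\delta\|a'\|X+\xi$. Let $\pi$ be the density of $X$ and $\phi$ the standard normal density. Let $M(x)$ be the divergence between the conditional laws of $\Pi$ and $\mathcal N_\Pi$ given $X=x$. The chain rule gives
$$\Phi=k+\mathbb E\log\frac{\pi(X)}{\phi(X)}+\mathbb EM(X).\tag{8}$$
If $X$ is disclosed, the new potential is at most $k+1+M(X)$.

*Case 1: $\mathbb EX^2>6$.* Disclose $X$. By the variational formula for relative entropy,
$$\mathrm{KL}(\pi\|\phi)\ge\tfrac14\mathbb EX^2-\tfrac12\log2>1.$$
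So the expected potential does not increase.

*Case 2: $\mathbb EX^2\le6$.* Let $\nu^x$ be the law of $y$ given $X=x$. Its Hellinger distance $H_x$ from $\nu$ satisfies $H_x\le(1+|x|)H(\delta)$.

Split $\nu^x$ into the minimum of the measures $\nu^x$ and $4\nu$, and a remainder. Write the first part as $g_x(y)\,\nu(dy)$, and let $s(x)$ be the mass of the remainder. Generate $y$ from this mixture, and disclose $X$ exactly when the remainder is used.

Wherever $d\nu^x>4\,d\nu$, we have $(\sqrt{d\nu^x}-\sqrt{d\nu})^2\ge d\nu^x/4$. Also, $g\log g-g+1\le9(\sqrt g-1)^2$ for $0\le g\le4$. Therefore
$$s(x)\le4H_x^2,\qquad\int g_x\log g_x\,d\nu\le9H_x^2-s(x).\tag{9}$$

Let $\mathcal D$ be the event of disclosure, and put $\bar g(y)=\mathbb Eg_X(y)$. Outside $\mathcal D$, the new posterior has density $g_X(y)/\bar g(y)$ with respect to $\Pi$. Compare it with the old Gaussian $\mathcal N_\Pi$, average over all outcomes, and subtract (8). The terms $M(X)$ cancel, leaving
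$$\mathbb E\Phi_{\rm next}-\Phi\le\mathbb E\Big[\mathbf 1_{\mathcal D^c}\log\frac{g_X(y)}{\bar g(y)}\Big]+\Pr(\mathcal D)+\mathbb E\Big[\mathbf 1_{\mathcal D}\log\frac{\phi(X)}{\pi(X)}\Big].$$
We bound the three terms in turn.

- We have $-\int\bar g\log\bar g\,d\nu\le\int(1-\bar g)\,d\nu=\mathbb Es(X)$. With (9), the first term is at most $9\mathbb EH_X^2$.
- The second term is $\mathbb Es(X)\le4\mathbb EH_X^2$.
- Since $\pi\log(\phi/\pi)\le\phi$, the third term is at most $\int s(x)\phi(x)\,dx\le16H^2(\delta)$.

As $\mathbb EH_X^2\le14H^2(\delta)$, the total is at most $200H^2(\delta)$.

After all queries, $\mathbb E\Phi\le d/10$, so $\Pr(k>d/2)\le0.2$. When $k\le d/2$, the ball of radius $c_0\sqrt d$ about $\hat z$ has $\mathcal N_\Pi$-mass at most $\exp(-10d)$. By data processing, its $\Pi$-mass is at most $(\Phi+\log2)/(10d)$. The expectation of this bound is below $0.1$. ∎

*Proof of the lower bound in Theorem VIII.4.* Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Let $\psi(x)=\chi(\|x\|)x$. Then $\|\psi\|\le1$, and the Hessian of $\langle z,\psi\rangle$ has norm at most $C\|z\|$, independently of $d$.

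Given $\delta>0$, put $m=(\mu+\rho)/2$ and $r^2=C_2\delta\sqrt d/\rho$, and define
$$f_z(\theta)=-\frac m2\|\theta\|^2+\delta\langle z,\psi(\theta/r)\rangle.\tag{10}$$
Suppose $\|z\|\le4\sqrt d$, which has probability at least $15/16$. For $C_2=C_2(\kappa)$ large, $f_z$ is $(\mu,\rho)$-strongly concave. Its maximizer is $\delta z/(mr)$, which has norm at most $r/2$. Thus $f_z\in\mathcal F$ provided $\delta\sqrt d\le c\rho R^2$.

Each rollout is a measurement of the kind in Lemma VIII.12. For an output $\hat\theta$, put $\hat z=mr\hat\theta/\delta$. Strong concavity gives
$$f_z^*-f_z(\hat\theta)\ge\frac{\mu\delta^2}{2m^2r^2}\|\hat z-z\|^2\ge\frac{c\delta}{\sqrt d}\|\hat z-z\|^2.$$
Take $\delta=C\epsilon/\sqrt d$. An operator that reaches accuracy $\epsilon$ then has
$$\Pr(\|\hat z-z\|\le c_0\sqrt d)\ge0.9\cdot\tfrac{15}{16}>0.8.\tag{11}$$
Lemma VIII.12 forces $n>d/(2000H^2(\delta))$. Finally, $H^2(\delta)\le CH^2(\epsilon/\sqrt d)$. ∎

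### E. Failures

*Proof of Theorem VIII.6(a).* We choose $\omega$ small in terms of $\gamma$. By (3) and the hypothesis, $\delta=\delta(r_K)$ exceeds $\Delta(\alpha,\lambda)$. So some $t\le q_\alpha$ satisfies $S(t-\delta)>\lambda S(t)$, and also $S(t-\delta)>\alpha$. Use the batch size
$$P=\big\lceil\sqrt\lambda/S(t-\delta)\big\rceil\le2\sqrt\lambda/\alpha.$$
By Lemma VIII.8 and (3), it suffices to show that $\mathbb E\langle u_{\rm win},e\rangle\ge1/(40\sqrt d)$ at steep points.

*Step 1: geometry.* Let $F(u)=f(\theta+ru)$ and $s=r\|\nabla f(\theta)\|/\sqrt d\ge100\delta$. Write
$$G=(F-\mathbb E_{\mathbb S}F)/s=Z+E,\qquad Z=\sqrt d\,\langle u,e\rangle.$$
The remainder $E$ has mean zero and is $\omega\sqrt d$-Lipschitz. So $|E|\le2\omega\sqrt d$, and Lévy's concentration inequality on the sphere gives $\Pr(|E|\ge x)\le2\exp(-cx^2/\omega^2)$. The constants in this step are absolute.

The density of $Z$ is proportional to $(1-x^2/d)^{(d-3)/2}$. For small $\omega$ and $0.1\le x\le\sqrt d/4$, it follows that
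$$\Pr(G>x)\ge\Pr(Z>2x)-\Pr(E<-x)\ge c\exp(-Cx^2).$$
In particular, $\Pr(G>0.2)\ge c_1$ for an absolute $c_1>0$.

Let $U=(0.05-Z)_+$, so that $\mathbb EU^2\le4$. If $U>0$ and $G>x\ge0.1$, then $E>x/2$. This is impossible for $x>4\omega\sqrt d$. For the remaining $x$, Cauchy–Schwarz and the two tail bounds apply. Once $\omega$ is small enough, they give
$$\mathbb E[U\mathbf 1_{G>x}]\le0.01\gamma\Pr(G>x)\quad\text{for all }x\ge0.1.\tag{12}$$

*Step 2: the winner rarely has low reward.* Consider the threshold $\mathbb E_{\mathbb S}F+0.1s+t$. A candidate with $G>0.2$ scores above it with probability at least $\gamma S(t-\delta)$. A candidate with $G\le0.1$ does so with probability at most $S(t)$. Hence
$$\eta:=\Pr(G_{\rm win}\le0.1)\le\exp(-c_1\gamma\sqrt\lambda)+2/\sqrt\lambda.$$

*Step 3: the adversary has limited influence.* Each direction is independent of the other candidates' scores. By Definition VIII.2, the density $w$ of the winning direction therefore satisfies
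$$\gamma\varphi(G)\le w\le\varphi(G)$$
for a nondecreasing $\varphi$. Here $\varphi$ sums, over positions in the batch, the probability that an intact score in that position would win. Thus $\mathbb E\varphi(G)\le1/\gamma$ and $\varphi(0.1)\le1/(\gamma c_1)$.

Decompose $\varphi(G)\mathbf 1_{G>0.1}$ into indicators of upper level sets of $G$. By (12), $\mathbb E[Uw\mathbf 1_{G>0.1}]\le0.01$. By Cauchy–Schwarz,
$$\mathbb E[Uw\mathbf 1_{G\le0.1}]\le2\sqrt{\eta/(\gamma c_1)}\le0.01$$
when $C_0$ is large. Since $Z\ge0.05-U$, we conclude that $\mathbb EZ_{\rm win}\ge0.03>1/40$. ∎

*Proof of Theorem VIII.6(b).* Use the functions (10) with $z\sim\mathcal N(0,I_d)$ and $\delta=C\epsilon/\sqrt d$, and subtract the known quadratic from all scores. By the hypothesis on $\epsilon$, we may choose
$$h=C_3\delta\sqrt{\min(d,\log(2n))}<\Delta(\alpha,1/\gamma)$$
with $C_3$ a large absolute constant.

We first describe an ideal experiment. At the start of each round, let $\bar z$ be the projection of $z$ onto the span of the previously disclosed queries. For a query $a$, put
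$$x=\delta\langle a,z\rangle,\qquad x_-=\delta\langle a,\bar z\rangle-h/2.$$
Draw $\xi\sim\nu$ and answer as follows.

- If $\xi\le q_\alpha$, return $x_-+\xi$.
- Otherwise disclose $x$, and return a draw from $\nu_x$ conditioned to exceed $x_-+q_\alpha$. If that event is null, return $x$.

Disclosures occur independently of $z$, each with probability at most $\alpha$. The other answers carry no new information about $z$. The posterior is therefore a standard Gaussian on the subspace left by the disclosures. More than $d/2$ disclosures occur with probability at most $0.1$. Hence any estimate is within $c_0\sqrt d$ of $z$ with probability at most $0.11$.

These answers obey Definition VIII.2 whenever $h'=x-x_-$ lies in $[0,h]$. Indeed,
$$\Pr(Y>x_-+t)=\begin{cases}S(t),&t\le q_\alpha,\\[2pt] S(t-h')\,S(q_\alpha)/S(q_\alpha-h'),&t>q_\alpha.\end{cases}$$
Both expressions lie between $\gamma S(t-h')$ and $S(t-h')$, because $h<\Delta(\alpha,1/\gamma)$. The actual adversary uses these answers when $h'\in[0,h]$ and leaves the score intact otherwise.

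The two experiments agree unless some query has $\delta|\langle a,z-\bar z\rangle|>h/2$. If $\log(2n)\le d$, a Gaussian tail bound and a union bound give this event probability at most $1/16$. Otherwise it requires $\|z\|>4\sqrt d$, which also has probability at most $1/16$.

The actual success probability is therefore below $0.2$. By (11), the operator does not reach accuracy $\epsilon$. ∎

**Remark VIII.13.** For log-concave noise, this adversary needs only the failures of Section V-B. The ratio $p(t)/p(t-h')$ is then nonincreasing in $t$, so for $t\le q_\alpha$ it is at least $S(q_\alpha)/S(q_\alpha-h')\ge\gamma$. The returned law thus dominates the measure $\gamma\nu_x$ and is stochastically below $\nu_x$. It can be produced by lowering the score on an independent event of probability $1-\gamma$.
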